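# Mind the Exponent! The Price of Smoothness in Prototype Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

`MMD-critic` summarizes a dataset by $m$ prototypes chosen to minimize the maximum mean discrepancy (MMD). Its kernel is printed as $\exp(-\gamma\|x-y\|)$, without the square of the usual radial basis function. We ask how the exponent $a$ in $\exp(-\gamma\|x-y\|^a)$ affects how close an efficient algorithm can come to the best prototypes. For every $0<a<2$, unless NP = RP, the best polynomial-time approximation ratio for the squared MMD is
$$m^{\max(a-1,\,0)+o(1)}.$$
The upper bound is independent of the dimension, the bandwidth and the size of the dataset. For every $a>1$, a polynomial loss is unavoidable already for data in the plane. The printed kernel is thus the smoothest member of its family that admits a subpolynomial ratio. The same law holds for Matérn kernels of smoothness below one and for energy distances.

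## 1 Introduction and Related Work

A few representative examples are often the most readable description of a dataset. Kim et al. (2016) proposed choosing these *prototypes* to minimize the MMD to the data, and then reporting as *criticisms* the points where the fit is worst. Criticisms of poorly chosen prototypes may say more about the optimizer than about the data. It is therefore useful to know how close to optimal the prototypes can be made.

Kim et al. analyze greedy selection when the off-diagonal kernel entries are at most about $n^{-3}$, for $n$ data points. They reach this regime by increasing $\gamma$ in the kernel $\exp(-\gamma\|x-y\|)$. There, however, all subsets of a given size have the same squared MMD up to a factor $1+O(n^{-2})$. Bandwidths at which the choice of prototypes matters need a different analysis.

Their kernel also has an unusual form. They call it the radial basis function kernel, a name that normally refers to $\exp(-\gamma\|x-y\|^2)$. Their argument works equally well with or without the square. *Does the exponent affect how well prototypes can be selected?*

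We show that it determines the answer, with a transition exactly at the printed value. Our main result is that for $1<a<2$ the ratio $O(m^{a-1}\log^a(2m))$ is achievable, while $m^{a-1-\varepsilon}$ is NP-hard. The same algorithm has a polylogarithmic ratio when $a\le1$.

Earlier hardness proofs for MMD subset selection choose the kernel as part of the reduction (Joshi et al., 2011; Kirk, 2026). Ours holds for a fixed standard kernel in a fixed dimension. Optimal error rates for regular distributions are known throughout $0<a<2$ and show no transition at $a=1$ (Colasanto et al., 2026). To our knowledge, the transition and the exponent $a-1$ are new.

## 2 Preliminaries

The data are rational points $x_1,\dots,x_n\in\mathbb R^d$, possibly repeated. We write $[n]=\{1,\dots,n\}$ and $y(\mathsf B)=\sum_{i\in\mathsf B}y_i$. The unit mass at $x$ is $\delta_x$, and a vector $y\in\mathbb R^n$ is identified with the signed measure $\sum_iy_i\delta_{x_i}$. Constants $C$ depend only on the kernel unless stated otherwise, and may change from line to line.

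### 2.1 Maximum Mean Discrepancy (MMD)

For a kernel $k$ and a signed measure $\mu$, let $\|\mu\|_k^2=\iint k\,d\mu\,d\mu$. Put $w=(m/n,\dots,m/n)$. If $z$ is the indicator of a set $\mathsf S$ of $m$ prototypes, then
$$\mathrm{MMD}^2(\mathsf X,\mathsf X_{\mathsf S})=m^{-2}\|z-w\|_k^2 .$$
We call $z-w$ the *residual*, and define
$$\mathrm{OPT}=\min\{\|z-w\|_k^2:\ z\in\{0,1\}^n,\ z([n])=m\}. \tag{1}$$
An algorithm has *ratio* $R$ if it returns a feasible $z$ of cost at most $R\cdot\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$.

### 2.2 Kernels of Exponent $a$

Let $0<a<2$. A kernel $k(x,y)=\kappa(\|x-y\|)$ has *exponent* $a$ if $\kappa(r)=\int_0^\infty e^{-tr^2}p(t)\,dt$ for a probability density $p$ satisfying
$$p(t)\le c_+t^{-1-a/2}\quad(t>0),\qquad p(t)\ge c_-t^{-1-a/2}\quad(t\ge1), \tag{2}$$
with $c_\pm>0$. Section 5 checks this for the standard families. The kernel is fixed, and we assume that $a$ and the values of $\kappa$ can be computed to any number of bits in polynomial time.

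**Lemma 1.** *Let $k$ have exponent $a$. Then:*

1. $\|\delta_x-\delta_y\|_k^2\le C\min(1,\|x-y\|^a)$.
2. $|\kappa'''(r)|\le Cr^{a-3}$ *for $r>0$.*
3. *Let $s=(d+a)/2$ and $\|\phi\|_{H^s}^2=\int|\hat\phi(\omega)|^2(1+\|\omega\|^2)^s\,d\omega$. Every smooth compactly supported $\phi$ on $\mathbb R^d$ satisfies $|\int\phi\,d\mu|\le C_d\|\phi\|_{H^s}\|\mu\|_k$.*

## 3 The Approximability of Prototype Selection

Part 1 of Lemma 1 suggests why $a=1$ is special. Replace one displacement of length $1$ by $M$ randomly placed displacements of length $1/M$. Their total variance in the kernel norm is of order $M^{1-a}$, which tends to zero exactly when $a>1$. In that range, many small discrete choices can imitate a bounded continuous variable. We show that this is enough to encode satisfiability, and that it accounts for the whole polynomial loss. Proofs follow the references.

### 3.1 Efficient Prototype Selection

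The algorithm builds a random hierarchy of cells in which the optimal prototypes are nearly balanced. Let $\beta=\min(a,1)$, and let $\Theta>0$ be a guess for OPT. For a constant $C_1\ge1$ depending on the kernel, set
$$J=\lceil\beta^{-1}\log_2(100C_1m)\rceil,\qquad q=\lceil\log_2(1500(J+1)m^2)\rceil,$$
$$\tau=(\Theta/m)^{1/a},\qquad\Lambda=2^Jq\tau,\qquad r_j=2^{-j}\min(1,\Lambda).$$

**Lemma 2 (Balanced Partitions).** *Suppose $\Theta\ge\mathrm{OPT}$, and let $u$ be an optimal residual. Without knowing $u$, one can efficiently sample successively finer partitions $\mathcal P_0,\dots,\mathcal P_J$ of $[n]$ such that every cell of $\mathcal P_j$ has diameter at most $4r_j$ and*
$$\mathrm E\sum_{\mathsf B\in\mathcal P_j}u(\mathsf B)^2\le\frac1{50}\Big(\frac{\Lambda}{r_j}\Big)^\beta .$$

Let $V(x)=(x-\lfloor x\rfloor)(1-x+\lfloor x\rfloor)$, the variance of rounding $x$ without bias to a neighbouring integer. We minimize
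$$\Phi(y)=\|y-w\|_k^2+\sum_{j=0}^Jr_j^a\sum_{\mathsf B\in\mathcal P_j}\Big[(y(\mathsf B)-w(\mathsf B))^2+V(y(\mathsf B))\Big]. \tag{3}$$
As a function of $x=y(\mathsf B)$, each bracket is the piecewise linear interpolant of $(x-w(\mathsf B))^2$ at the integers. Hence $\Phi$ is convex.

To round a fractional solution we use *pivotal steps* (Deville and Tillé, 1998). A step takes two fractional coordinates and keeps their sum fixed. It moves to one of the two ends of the resulting segment in $[0,1]^2$, with probabilities chosen to preserve the mean.

> **Algorithm 1** Prototype selection for a guess $\Theta$
>
> 1. Sample the partitions of Lemma 2.
> 2. Minimize $\Phi$ over $y\in[0,1]^n$ with $y([n])=m$. If $\Lambda<1$, also require $y(\mathsf B)$ to equal the integer nearest $w(\mathsf B)$ for each $\mathsf B\in\mathcal P_0$. Discard the run if this is infeasible.
> 3. For $j=J,\dots,0$, take pivotal steps within each cell of $\mathcal P_j$ until it has at most one fractional coordinate.
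> 4. Take pivotal steps on the remaining fractional coordinates, and return the result.

**Theorem 3 (Upper Bound).** *Let $k$ have exponent $a$. Running Algorithm 1 for polynomially many guesses and keeping the best output takes polynomial time and has ratio*
$$O\big(m^{a-1}\log^a(2m)\big)\ \text{ if }1<a<2,\qquad O\big(\log^{1+a}(2m)\big)\ \text{ if }0<a\le1 .$$
*The constants do not depend on $n$ or $d$.*

Changing the bandwidth amounts to rescaling the data, so the constants do not depend on the bandwidth either.

### 3.2 Hardness of Prototype Selection

The next theorem shows that the power of $m$ in Theorem 3 cannot be lowered.

**Theorem 4 (Lower Bound).** *Let $k$ have exponent $a\in(1,2)$, and fix $d\ge2$. For data in $\mathbb R^d$, achieving ratio $O(m^\alpha)$ is NP-hard whenever*
$$\alpha<\alpha_{a,d}:=\frac{(a-1)^2(d-1)}{(a-1)d+2}.$$
*This remains true for distinct data points, and under the constraint $1\le|\mathsf S|\le m$ in place of $|\mathsf S|=m$.*

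The second constraint is the budget constraint of Kim et al. Theorem 3 covers it by trying every size.

The reduction replaces each edge of a planar formula by $M$ dashed wires, with one short dash in every interval of length $h$. Selecting one end or the other of every dash sends a bounded amount of residual mass along the edge, at cost about $M^{1-a}h^{a-1}$. We prove that exceeding this bound, other than by an integer amount, costs about $h^{a-1}$. The gap between these costs is $M^{a-1}$.

In the plane, $\alpha_{a,2}=(a-1)^2/(2a)>0$. As $d\to\infty$, $\alpha_{a,d}\to a-1$. The two theorems therefore combine as follows.

**Corollary 5 (The Optimal Exponent).** *Let $k$ have exponent $a\in(0,2)$, and assume NP $\ne$ RP. The infimum of those $\alpha$ for which a randomized polynomial-time algorithm has ratio $O(m^\alpha)$ on Euclidean data is $\max(a-1,0)$.*

## 4 Related Work

Dwivedi and Mackey (2024) observe that the guarantee stated by Kim et al. (2016), written in terms of MMD, contains an additive term that does not vanish as $m$ grows. Teymur et al. (2021) and Pronzato (2023) give additive bounds for greedy selection, and kernel thinning gives stronger rates under smoothness and tail assumptions (Dwivedi and Mackey, 2024). These rates do not bound the ratio to the best subset of an arbitrary dataset. Multiplicative guarantees are known for modified maximization objectives, based on weights (Gurumoorthy et al., 2019) or transport (Chanda et al., 2026).

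On the hardness side, Joshi et al. (2011) reduce Partition to deciding whether zero discrepancy is attainable. For the kernels studied here that question is easy, since they are strictly positive definite. Kirk (2026) proves exact NP-hardness with a kernel built from the instance, addressing a question also raised by Chen et al. (2025). Emmerich (2026) proves exact NP-hardness in the plane for Riesz energy subset selection, whose objective has no term attracting the subset to the data.

Several of our tools are established. Random hierarchies in approximation algorithms go back to Bartal (1996). Realizing a kernel as the probability of sharing a random cell appears in Rahimi and Recht (2007) and Balog et al. (2016). Grafström et al. (2012) apply pivotal steps to nearby points. Sobolev test functions are a standard route to discrepancy lower bounds, used for example by Colasanto et al. (2026). The counting modulo three in our reduction follows the tromino construction of Moore and Robson (2001).

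## 5 Results for Standard Kernels

**Example 6 (Powered Exponential Kernels).** For $\kappa(r)=e^{-r^a}$, the density $p$ is the one-sided stable density of index $a/2$. It is bounded, continuous and positive on $(0,\infty)$, and asymptotic to a positive multiple of $t^{-1-a/2}$ (Zolotarev, 1986). So (2) holds.

**Example 7 (Matérn Kernels).** For smoothness $0<\nu<1$, we have $p(t)\propto t^{-1-\nu}e^{-1/(4t)}$, so $a=2\nu$. The optimal ratio is $m^{\max(2\nu-1,0)+o(1)}$.

**Example 8 (Energy Distances).** On measures of total mass zero, the kernel $-\|x-y\|^a$ is a mixture of Gaussian kernels with the infinite weight $p(t)\propto t^{-1-a/2}$. The proof of Theorem 3 applies after scaling the data to diameter at most one. Theorem 4 also holds. Its satisfiable case uses only $\|\delta_x-\delta_y\|_k^2\le C\|x-y\|^a$ and the bound on $\kappa'''$, and its unsatisfiable case uses only the lower bound on $p$.

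The law does not extend continuously to the Gaussian kernel. The following is a direct adaptation of the argument of Joshi et al. (2011).

**Proposition 9.** *For $\kappa(r)=e^{-r^2}$, achieving ratio $2^n$ is NP-hard even on the line.*

| Kernel $\exp(-\gamma\lVert x-y\rVert^a)$ | Achievable ratio | NP-hard ratio |
|---|---|---|
| $0<a\le1$ | $O(\log^{1+a}(2m))$ | |
| $1<a<2$ | $O(m^{a-1}\log^a(2m))$ | $m^{a-1-\varepsilon}$ |
| $a=2$ | | $2^n$ |

## 6 Conclusion

The behaviour of these kernels near zero distance determines how well their prototypes can be selected, up to a factor $m^{o(1)}$. The kernel printed in `MMD-critic` lies exactly at the transition. The results concern worst-case data, and we have not evaluated Algorithm 1 experimentally. The optimal exponent in a given fixed dimension remains open between $\alpha_{a,d}$ and $a-1$. We also do not know whether a constant ratio is possible at $a=1$.

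## References

M. Balog, B. Lakshminarayanan, Z. Ghahramani, D.M. Roy, and Y.W. Teh. The Mondrian kernel. In *UAI*, 2016.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.

P. Chanda, P. Agrawal, K.S. Gurumoorthy, G. Ramakrishnan, B. Mishra, and P. Jawanpuria. UniPROT: Uniform prototype selection via partial optimal transport with submodular guarantees. *arXiv:2604.10952*, 2026.

D. Chen, F. Clément, C. Doerr, and N. Kirk. Optimizing kernel discrepancies via subset selection. *arXiv:2511.02706*, 2025.

F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. *arXiv:2605.18497*, 2026.

H. de Fraysseix, J. Pach, and R. Pollack. How to draw a planar graph on a grid. *Combinatorica*, 1990.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

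R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 2024.

M. Emmerich. Riesz energy subset selection in the Euclidean plane is NP-hard. *arXiv:2608.23506*, 2026.

M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.

A. Grafström, N.L.P. Lundström, and L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, 2012.

K.S. Gurumoorthy, A. Dhurandhar, G. Cecchi, and C. Aggarwal. Efficient data representation by selecting prototypes with importance weights. In *ICDM*, 2019.

S. Joshi, R.V. Kommaraju, J.M. Phillips, and S. Venkatasubramanian. Comparing distributions and shapes using the kernel distance. In *SoCG*, 2011.

B. Kim, R. Khanna, and O. Koyejo. Examples are not enough, learn to criticize! Criticism for interpretability. In *NIPS*, 2016.

N. Kirk. A Bayesian approach to low-discrepancy subset selection. *arXiv:2602.14607*, 2026.

C. Moore and J.M. Robson. Hard tiling problems with simple tiles. *Discrete & Computational Geometry*, 2001.

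L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. *Statistics and Computing*, 2023.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

O. Teymur, J. Gorham, M. Riabiz, and C.J. Oates. Optimal quantisation of probability measures using maximum mean discrepancy. In *AISTATS*, 2021.

V.M. Zolotarev. *One-dimensional Stable Distributions*. AMS, 1986.

## Proof of Lemma 1

For part 1, $\|\delta_x-\delta_y\|_k^2=2(1-\kappa(r))\le2\int\min(1,tr^2)p(t)\,dt$ with $r=\|x-y\|$. This is at most $2$, and at most $Cr^a$ by (2).

For part 2, differentiation gives $|\kappa'''(r)|\le\int(12t^2r+8t^3r^3)e^{-tr^2}p(t)\,dt\le Cr^{a-3}$.

For part 3, the spectral density of $k$ is $\int(4\pi t)^{-d/2}e^{-\|\omega\|^2/(4t)}p(t)\,dt$. Restricting to $t\in[T,2T]$, with $T=1+\|\omega\|^2$, bounds it below by a positive multiple of $T^{-s}$. Fourier inversion and Cauchy–Schwarz finish the proof. ∎

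## Proof of Lemma 2

Write $u=z^*-w$ and $d_{ii'}=\|x_i-x_{i'}\|$. We have $\sum u_i^2\le m$, $\sum|u_i|\le2m$ and $\|u\|_k^2\le m\tau^a$.

**Random cuts:** A cut at level $j$ draws standard Gaussian vectors $g\in\mathbb R^d$ and $g'\in\mathbb R^n$. It maps $i$ to $\langle g,x_i\rangle+\tau g'_i/\sqrt2$, and splits the line at a Poisson process of rate $2/r_j$. This needs only one coin for each gap between consecutive images. Make $q$ independent cuts at each level, and let $\mathcal Q_j$ be the common refinement of the cuts at levels $0,\dots,j$.

Distinct $i,i'$ share a cell of $\mathcal Q_j$ with probability
$$\mathrm E\exp\Big(-\sigma\sqrt{d_{ii'}^2+\tau^2}\Big),\qquad \sigma=\sum_{l\le j}\sum_{b\le q}\frac{2|g_{lb}|}{r_l},$$
where the $g_{lb}$ are independent standard Gaussians. Note that $\mathrm E\sigma\le4q/r_j$. Since $\mathrm Ee^{-2|g_{lb}|}\le1/2$, we also have
$$\mathrm Ee^{-\sigma r}\le2^{-q}\qquad(r\ge r_j). \tag{4}$$

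**Balance:** Let $W_t=\sum_{i,i'}u_iu_{i'}e^{-td_{ii'}^2}$. Then $0\le W_t\le4m^2$ and $\int W_t\,p(t)\,dt=\|u\|_k^2$. We use the identity
$$e^{-\sigma\sqrt x}=\int_0^\infty e^{-tx}p_\sigma(t)\,dt,\qquad p_\sigma(t)=\frac{\sigma}{2\sqrt\pi}t^{-3/2}e^{-\sigma^2/(4t)}.$$
Accounting for the diagonal terms, it gives
$$\mathrm E\sum_{\mathsf B\in\mathcal Q_j}u(\mathsf B)^2=\mathrm E\Big[(1-e^{-\sigma\tau})\sum_iu_i^2+\int_0^\infty W_te^{-t\tau^2}p_\sigma(t)\,dt\Big].$$
The first term in the bracket is at most $m(\sigma\tau)^\beta$.

For $t\ge1$, the inequalities $xe^{-x^2/4}\le Cx^\beta$ and $x^{(a-\beta)/2}e^{-x}\le1$ give
$$e^{-t\tau^2}p_\sigma(t)\le C\sigma^\beta t^{-1-\beta/2}e^{-t\tau^2}\le C\sigma^\beta\tau^{\beta-a}p(t).$$
This range therefore contributes at most $Cm(\sigma\tau)^\beta$.

The range $t\le1$ contributes at most $4m^2\int e^{1-t}p_\sigma(t)\,dt=4em^2e^{-\sigma}$. By Jensen's inequality and (4) with $r=1$,
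$$\mathrm E\sum_{\mathsf B\in\mathcal Q_j}u(\mathsf B)^2\le C_1m(q\tau/r_j)^\beta+4em^22^{-q}. \tag{5}$$
This defines $C_1$, which depends only on the kernel.

**Diameters:** In every cell of every $\mathcal Q_l$, choose a uniformly random member as centre. *Expel* the members farther than $2r_l$ from it. Obtain $\mathcal P_j$ from $\mathcal Q_j$ by making a singleton of each point expelled at a level $l\le j$. These partitions are nested and have the required diameters.

Let $\mathsf R$ be the set of ordered pairs that share a cell of $\mathcal Q_j$ but not of $\mathcal P_j$. Passing to $\mathcal P_j$ increases the sum of squares by
$$-\sum_{(i,i')\in\mathsf R}u_iu_{i'}\le2\sum_{(i,i')\in\mathsf R}z_i^*w_{i'}.$$
If $(i,i')\in\mathsf R$, then for some $l\le j$ their common cell in $\mathcal Q_l$ has a centre $o$ such that $d_{ii'}>r_l$ or $d_{io}>r_l$. Since $w$ and the choice of $o$ are both uniform, these two alternatives carry the same expected weight $\sum z_i^*w_{i'}$. By (4), the first carries at most $m^22^{-q}$ per level. The expected increase is thus at most $4(J+1)m^22^{-q}$.

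By the choice of $q$, this and the last term of (5) sum to at most $1/100$. By the choice of $J$, the first term of (5) is at most $(\Lambda/r_j)^\beta/100$. Since $r_j\le\Lambda$, the lemma follows. ∎

## Proof of Theorem 3

**Guessing:** The residual mass at each distinct location is a multiple of $1/n$. If all these masses can be made zero, which is read off from the multiplicities, return that solution.

Otherwise, let $d_{\min}$ be the smallest nonzero distance and $t_0=\max(1,\log(2n)/d_{\min}^2)$. For $t\ge t_0$, the Gaussian kernel matrix of the distinct locations has off-diagonal row sums at most $1/2$. Hence $W_t\ge1/(2n^2)$, and
$$t_0^{-a/2}/(Cn^2)\le\mathrm{OPT}\le4m^2 .$$
So polynomially many powers of two include a guess $\Theta\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Fix this guess.

**The convex program:** If $\Lambda<1$, then $r_0=\Lambda$. By Lemma 2 and Markov's inequality, $|u(\mathsf B)|<1/2$ for all $\mathsf B\in\mathcal P_0$ except with probability $0.08$. On that event $z^*$ is feasible in step 2. If $\Lambda\ge1$, it is always feasible.

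Since $V$ vanishes on the integers and $r_j\le2^{-j}\Lambda$, Lemma 2 also gives
$$\mathrm E\,\Phi(z^*)\le\Theta+\Lambda^a\sum_{j=0}^J2^{-j(a-\beta)}. \tag{6}$$

**Rounding:** Let $y$ be the solution of step 2 and $z$ the output. The pivotal steps form a martingale. A step that moves mass $\Delta$ between $i$ and $i'$ adds $\mathrm E[\Delta^2]\,\|\delta_{x_i}-\delta_{x_{i'}}\|_k^2$ to the expected cost. It lowers the sum of $V$ over all coordinates by $2\,\mathrm E[\Delta^2]$ in expectation.

Initially that sum is at most $m$, and the first stage pairs points at distance at most $4r_J$. After the stage for $\mathcal P_j$, the sum equals $\sum_{\mathsf B\in\mathcal P_j}V(y(\mathsf B))$, because the totals of these cells have been preserved. For $j\ge1$, the next stage pairs points at distance at most $8r_j$. In step 4, either $r_0=1$ or no fractional coordinate remains. Part 1 of Lemma 1 therefore yields
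$$\mathrm E\|z-w\|_k^2\le C\big(\Phi(y)+mr_J^a\big)\le C\big(\Phi(y)+q^a\Theta\big). \tag{7}$$

**Combined bound:** Apply Markov's inequality to (6) and (7), with failure probability $0.1$ each. With probability at least $0.72$, the cost is at most
$$C\Big(q^a\Theta+\Lambda^a\sum_{j=0}^J2^{-j(a-\beta)}\Big).$$
Here $\Lambda^a\le Cm^{a/\beta-1}q^a\Theta$, and both $q$ and $J$ are $O(\log(2m))$. The sum is bounded if $a>1$ and equals $J+1$ otherwise. This gives the stated ratios.

It suffices to solve the convex program to additive error $\Theta$ and to sample within total variation $0.01$. Both take polynomial time. ∎

## Proof of Theorem 4

We use two published results.

* Cubic Planar Monotone 1-in-3 SAT is NP-complete (Moore and Robson, 2001). Each clause has three variables, each variable lies in three clauses, and the incidence graph is planar. The question is whether some assignment makes exactly one variable of each clause true.
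* A planar graph on $N'$ vertices has a crossing-free straight-line drawing with vertices in $\{0,\dots,2N'\}^2$, computable in polynomial time (de Fraysseix et al., 1990).

Take a formula with $N$ variables, and hence $N$ clauses. A satisfying assignment has $N/3$ true variables, so assume $3\mid N$. In this proof constants may also depend on $d$, and $A\lesssim B$ means $A\le N^CB$.

**Geometry:** Draw the incidence graph in the first two coordinates of $\mathbb R^d$, and identify vertices with their positions. Edges have length at most $6N$. By integrality, disjoint edges are at distance at least $1/(6N)$. If two edges share a vertex, a point at least one sixth of the way along one of them from that vertex is at distance at least $1/(36N)$ from the other.

Let $\rho=1/(300N)$ and $\eta=\rho/(12dN)$. For an edge $e$ from a variable $v$ to a clause $c$, introduce coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ by
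$$A_e(t,y)=v+\tfrac t3(c-v)+\eta\,y_1(c-v)^\perp+\eta\,(0,0,y_2,\dots,y_{d-1}),$$
where $\perp$ is a quarter turn in the plane. The image of $[0,3]\times[-2,2]^{d-1}$ lies within $\rho$ of $e$. This change of coordinates alters $H^s$ norms by a factor $\lesssim1$.

Let $\mathsf U_e$ be the open $3\rho$-neighbourhood of $e$. Since $6\rho<1/(36N)$, two such neighbourhoods overlap only near a shared vertex. On the overlap, both $t$-coordinates are below $1/2$ if that vertex is a variable, and above $5/2$ if it is a clause.

**The dataset:** Let $L$ be a large power of $3$, and put
$$M=L^{d-1},\qquad\theta=\frac1{3M},\qquad\ell=\theta h,$$
where $1/h$ is an integer between $L^{(a+1)/(a-1)}$ and twice that number. In particular,
$$L^{1+a}\le h^{1-a}. \tag{8}$$

Enumerate $\{0,1/L,\dots,(L-1)/L\}^{d-1}$ as $y^1,\dots,y^M$. *Wire* $j$ of edge $e$ is the path
$$\pi_{e,j}(t)=A_e\big(t,\min(t,1,3-t)\,y^j\big),\qquad0\le t\le3 .$$
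It has a phase $\varphi_j\in\{0,\dots,3M-1\}$. Its *dashes* are the intervals $[t_i,t_i+\ell]$, where $t_i=ih+\varphi_j\ell$ and $0\le i<3/h$.

For each dash, place two data points at $\pi_{e,j}(t_i)$ and one at $\pi_{e,j}(t_i+\ell)$. Also place one data point at each variable. Then $n=N(1+27M/h)$. Set $m=n/3$, so that every $w_i=1/3$.

To choose the phases, identify their range with the field of order $3M$ and label the wires by distinct field elements $j$. Put $\varphi_j=\varphi+\varphi'j$. A uniform seed $(\varphi,\varphi')$ makes the phases uniform and pairwise independent. The reduction builds one dataset for each of the $9M^2$ seeds.

**Satisfiable formulas:** We show that for some seed
$$\mathrm{OPT}\lesssim M^{1-a}h^{a-1}. \tag{9}$$
For a wire $\pi=\pi_{e,j}$, define
$$\nu_i=\delta_{\pi(t_i+\ell)}-\delta_{\pi(t_i)}-\theta\big(\delta_{\pi((i+1)h)}-\delta_{\pi(ih)}\big),\qquad\mu_{e,j}=\sum_i\nu_i .$$
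By telescoping, $\nu_i$ has mean zero over a uniform phase. By Lemma 1, $\|\nu_i\|_k^2\lesssim\ell^a+\theta^2h^a\le2\ell^a$.

Consider one of the three straight pieces of the wire, with speed $\sigma\in[1/3,3N]$. In the parameter $t$, the measure $\nu_i$ is minus the derivative of $g_i=1_{[t_i,t_i+\ell]}-\theta1_{[ih,(i+1)h]}$. This function satisfies $\int g_i=0$ and $\int|g_i|\le2\ell$. For $|i-i'|\ge2$ in this piece, integration by parts and part 2 of Lemma 1 give
$$|\langle\nu_i,\nu_{i'}\rangle_k|=\sigma^2\Big|\iint g_i(t)g_{i'}(t')\kappa''(\sigma|t-t'|)\,dt\,dt'\Big|\lesssim\ell^2h^{a-2}(|i-i'|-1)^{a-3}.$$
Here we used $\int g_i=0$ to subtract the value of $\kappa''$ at $t=ih$. The last factor is summable because $a<2$, and $\ell^2h^{a-2}\le\ell^a$. Cauchy–Schwarz handles adjacent indices and the sum of the three pieces. Thus $\|\mu_{e,j}\|_k^2\lesssim\ell^a/h=\theta^ah^{a-1}$.

By pairwise independence, some seed satisfies
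$$\sum_e\Big\|\sum_j\mu_{e,j}\Big\|_k^2\lesssim M\theta^ah^{a-1}\le M^{1-a}h^{a-1}. \tag{10}$$

Let $\zeta$ be a satisfying assignment. If $\zeta_v=1$, select the point at $v$ and the end point of every dash on its edges. If $\zeta_v=0$, select one start point of every such dash. This selects exactly $m$ points, with residual
$$\sum_v\big(\zeta_v-\tfrac13\big)\Big[\delta_v+\sum_{e=vc}\Big(\tfrac13(\delta_c-\delta_v)+\sum_j\mu_{e,j}\Big)\Big].$$
The terms $\delta_v$ cancel because $v$ has degree three. The terms $\delta_c$ cancel because $c$ has exactly one true variable. Now (10) gives (9).

**Rigidity of the wires:** Fix any seed and any feasible selection $z$, with residual $u$ and cost $\mathcal E=\|u\|_k^2$. Fix an edge $e$. Let $F_j(t)$ be the total residual of the points of wire $j$ with parameter at most $t$.

Each dash has three points, so $F_j$ takes an integer value $G_{j,i}$ on the gap after dash $i$. Each point has residual at least $-1/3$, so inside dash $i$
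$$G_{j,i-1}-\tfrac23\le F_j\le G_{j,i}+\tfrac13. \tag{11}$$
Let $\mathsf I=\{i:1.2\le ih\le1.8\}$. We claim there are integers $K_j$ with
$$\sum_j\sum_{i\in\mathsf I}|G_{j,i}-K_j|\lesssim h^{-a}\mathcal E. \tag{12}$$

Let $\bar G_j$ be the mean of $G_{j,i}$ over $\mathsf I$, and let $K_j$ be a nearest integer to it. Put $b_{j,i}=G_{j,i}-\bar G_j$, $D_j=\sum_{i\in\mathsf I}b_{j,i}^2$ and $D=\sum_jD_j$. Integrality gives $|G_{j,i}-K_j|\le4b_{j,i}^2$, so it suffices to bound $D$.

Fix a smooth function $\chi_0$ supported in $(1/3,1)$ with integral one. Define $f_j$ by $f_j(0)=0$ and
$$f_j'(t)=\sum_{i\in\mathsf I}b_{j,i}\,h^{-1}\chi_0\big((t-t_i)/h\big).$$
Since $\sum_ib_{j,i}=0$, the function $f_j$ is supported in $[1.1,1.9]$. Its derivative is supported in the gaps. Hence
$$\int f_j\,dF_j=-D_j,\qquad\|f_j\|_2^2\le\|f_j'\|_2^2\le CD_j/h,\qquad\|f_j''\|_2^2\le CD_j/h^3 .$$

We extend all the $f_j$ to a single function $\phi(t,y)$. Fix a smooth $\chi$ on $\mathbb R^{d-1}$, supported in the open ball of radius $1/2$, with $\chi(0)=1$. Put $\lambda=(L^2+\xi^2)^{1/2}$, and define $\phi$ by its Fourier transform in $t$:
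$$\tilde\phi(\xi,y)=\sum_j\hat f_j(\xi)\,\chi\big(\lambda(y-y^j)\big).$$
For each $\xi$ the summands have disjoint supports, and $\phi(t,y^j)=f_j(t)$. Squared Sobolev norms of integer order add over disjoint supports. So the full Fourier transform satisfies
$$\int|\hat\phi(\xi,\omega)|^2\big(1+\|\omega\|^2/\lambda^2\big)^d\,d\omega=C\lambda^{1-d}\sum_j|\hat f_j(\xi)|^2 .$$
Since $s\le d$, we have $(1+\xi^2+\|\omega\|^2)^s\le\lambda^{d+a}(1+\|\omega\|^2/\lambda^2)^d$. Moreover, by (8),
$$\lambda^{1+a}\le C\big(L^{1+a}+|\xi|^{1+a}\big)\le Ch^{1-a}(1+\xi^2+h^2\xi^4).$$
It follows that
$$\|\phi\|_{H^s}^2\le C\sum_j\int|\hat f_j(\xi)|^2\lambda^{1+a}\,d\xi\le Ch^{-a}D .$$

Multiply $\phi$ by a fixed smooth function of $t$ that equals one on $[1.1,1.9]$ and is supported in $(1,2)$. This operation is bounded on $H^s$. The product is supported in $(1,2)\times[-2,2]^{d-1}$, where the only data points lie on the parallel parts of the wires of $e$. Its integral against $u$ is therefore $-D$. Part 3 of Lemma 1 gives $D^2\lesssim h^{-a}D\,\mathcal E$, which proves (12).

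**Reading an assignment:** Let $\epsilon=1/1000$. We show that the formula is satisfiable if
$$\mathcal E\le N^{-C_2}h^{a-1}, \tag{13}$$
provided the constant $C_2$ and the parameter $L$ are large enough.

Fix a smooth nonincreasing $\Psi$ that equals $1$ for $t\le1.4$ and $0$ for $t\ge1.6$, and put $\psi=-\Psi'$. For each edge define
$$Q_e=\sum_j\int\Psi\,dF_j=\sum_j\int\psi F_j\,dt,\qquad Y_e=Q_e-\sum_jK_j .$$
The integral of $\psi$ over the dashes of one wire is $\theta(1+O(h))$, and $M\theta=1/3$. By (11), $Y_e$ lies in $[-2/9,1/9]$ up to an error of at most
$$Ch+Ch\sum_j\sum_{i\in\mathsf I}|G_{j,i}-K_j| .$$
So (12) and (13) imply
$$-\tfrac29-\epsilon\le Y_e\le\tfrac19+\epsilon. \tag{14}$$

For each vertex, define a test function on $\bigcup_e\mathsf U_e$. On $\mathsf U_e$ it equals $\Psi(t)$ if the vertex is the variable of $e$, it equals $1-\Psi(t)$ if the vertex is the clause of $e$, and it is zero otherwise. These definitions agree on overlaps. Multiply by the indicator of the $2\rho$-neighbourhood of the drawing, mollified at radius $\rho/2$. The result is unchanged on the data and has $H^s$ norm $\lesssim1$. By Lemma 1 and (13), its integral against $u$ has absolute value at most $\epsilon$.

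At a variable $v$, this integral is $z_v-\frac13+\sum_{e\ni v}Q_e$. Hence $\sum_{e\ni v}Y_e$ is within $\epsilon$ of $\frac13+\mathbb Z$. By (14), it is within $\epsilon$ of either $\frac13$ or $-\frac23$. Set $\zeta_v=0$ in the first case and $\zeta_v=1$ in the second. Both values are extreme for a sum of three terms in $[-2/9,1/9]$, so (14) forces
$$\Big|Y_e-\Big(\frac19-\frac{\zeta_v}3\Big)\Big|\le3\epsilon\qquad\text{for every }e\ni v .$$

At a clause $c$, the integral is an integer minus $\sum_{e\ni c}Q_e$, because each wire has integer total residual. Therefore $(1-\sum_{v\in c}\zeta_v)/3$ is within $10\epsilon$ of an integer. This forces $\sum_{v\in c}\zeta_v=1$, so $\zeta$ satisfies the formula.

**The gap:** For an unsatisfiable formula, every seed and every selection violate (13). For a satisfiable formula, some seed satisfies (9). The ratio between the two thresholds is at least $N^{-C}M^{a-1}$, while
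$$m\lesssim M/h\lesssim M^{1+\frac{a+1}{(a-1)(d-1)}}=M^{(a-1)/\alpha_{a,d}} .$$
If $\alpha<\alpha_{a,d}$, taking $L$ to be a sufficiently large polynomial in $N$ makes the gap exceed any fixed multiple of $m^\alpha$. Running an algorithm of ratio $O(m^\alpha)$ on all $9M^2$ datasets then decides satisfiability in polynomial time.

**The two variants:** To allow $1\le|\mathsf S|\le m$, choose $l_0$ with $n\le2^{l_0}<2n$. For each $0\le l\le l_0$, add $3\cdot2^l$ copies of the point $(-2-l,0,\dots,0)$. Let $m$ be one third of the new total, so that $m\le\frac73\,2^{l_0}$. In the satisfiable case, selecting one third of each new group leaves the residual unchanged.

Conversely, suppose a selection of size $m'\in[1,m]$ has squared MMD at most $m^{-2}N^{-C_2}h^{a-1}$. Its residual then satisfies (13). The residual mass at the $l$-th new location is an integer minus $2^lm'/m$. Testing against a bump of radius $1/2$ shows that this mass is at most $\epsilon$ in absolute value. By induction on $l$, the distance from $m'/m$ to $\mathbb Z$ is at most $\epsilon2^{-l_0}<1/m$. Hence $m'=m$. The earlier test functions vanish at the new locations, so the formula is satisfiable as before.

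Finally, moving each data point by at most $\varepsilon'$ changes $\|u\|_k$ by at most $Cm(\varepsilon')^{a/2}$. An inverse-polynomial perturbation therefore makes the points distinct and preserves the gap up to a constant factor. ∎

## Proof of Proposition 9

It is NP-complete to decide whether positive integers $b_1,\dots,b_n$ split into two sets of equal size and equal sum (Garey and Johnson, 1979). Let $B=\sum_ib_i$, $\varepsilon=2^{-n}/(nB^2)$, $x_i=\varepsilon b_i$ and $m=n/2$. Every residual has entries $\pm\frac12$ summing to zero. Since $|e^{-r^2}-1+r^2|\le r^4/2$,
$$\Big|\,\|u\|_k^2-2\varepsilon^2\Big(\sum_iu_ib_i\Big)^2\Big|\le\varepsilon^24^{-n}/8 .$$
An equal split costs at most $\varepsilon^24^{-n}/8$. Any other split has $|\sum_iu_ib_i|\ge\frac12$ and costs at least $\varepsilon^2/4$. An algorithm of ratio $2^n$ must therefore return an equal split whenever one exists. ∎
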